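# Recurrent Kernel Online Learning of Chaotic Plants: Dissipation Decides Convergence and Fixes the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recurrent kernel network trained online on its own fed-back outputs can be corrected only through its weights. We ask which plants such a network can learn, and how fast. Consider a stationary, persistently exciting plant represented exactly by $m$ Gaussian kernels and $d$ output delays, and any weight update proportional to the current error. We prove that local exponential convergence of the weights and outputs is possible if and only if the sum $\chi$ of the Lyapunov exponents of the plant is negative, and that the best rate is exactly $\chi/(m+d)$. Dissipative chaos can therefore be learned without teacher forcing, whereas chaos with one delay cannot. A single algorithm attains the optimal rate without knowledge of the plant. It is the kernel least-mean-square rule, with generically scaled kernels and a scalar step size that is altered only on a set of times of density zero. We also determine the exact amount of teacher forcing that a nondissipative plant requires.

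**Index Terms**—Chaotic time series, Jordan network, kernel online learning, Lyapunov exponents, teacher forcing, weight convergence.

## I. INTRODUCTION

Sparse kernel expansions are a standard tool for online nonlinear prediction [2], [3]. Song, Zhao, Fan, and Wang [1] combined them with real-time recurrent learning (RTRL) [4] in the robust recurrent kernel online learning (RRKOL) algorithm. Their model is a Jordan network, in which the Gaussian kernels are evaluated at the delayed outputs of the network itself.

Two features of [1] motivate this paper. First, in its Mackey–Glass experiment the regressor contains only past network outputs. The weight update must then both identify a chaotic plant and keep the network synchronized with it. Second, the recurrent hyperparameter matrix of RRKOL has rank one, so all recurrent information enters through a scalar step size. Can a weight update perform both tasks, and can it do so when only one scalar is free? The analysis in [1] leaves this open, because it counts any difference between the delay lines of the plant and the network as a disturbance.

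Existing convergence theory concerns stable plants. Classical output-error adaptation uses positive-real conditions [5]. The local convergence theorem of Massé and Ollivier [6] for RTRL assumes that long products of state Jacobians contract, and the analysis in [7] also rests on contraction. On chaotic plants the exact gradients explode [8]. A standard remedy is to mix the measured signal into the feedback [9], strongly enough to remove the expansion [10].

In this paper, we show that the stability of the plant is not what decides convergence. Let $\chi$ be the sum of its Lyapunov exponents, and let $\beta\in[0,1)$ be the strength of teacher forcing, with $\beta=0$ in RRKOL. Define

$$\lambda^*=\frac{\chi+\log(1-\beta)}{m+d}. \tag{1}$$

No update proportional to the current error attains an exponential rate below $\lambda^*$ (Proposition 1). This follows from a short determinant computation. Our main result is the converse (Propositions 2 and 6): one scalar step-size rule attains every rate above $\lambda^*$ on every plant with $\lambda^*<0$, however large its positive exponents are. Contraction of all directions is thus replaced by contraction of volume, which is necessary and sufficient. The result is local and noise-free. It concerns the best possible step sizes, whereas [6] and [7] analyze given gradient algorithms.

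The linearized problem is related to Brockett's problem of stabilization by time-varying output feedback [11]. The pole-assignment and nullification theorems of [12]–[14] require that the gain can change the determinant of the transition matrix, which a learning rate never can. For second-order time-invariant systems, Leonov [15] showed that a determinant of modulus below one is the right condition in that case. A continuous-time analogue is stabilization by noise under a negative trace [16].

Our proof borrows the device, due to Millionshchikov and Mañé, of sending an expanded direction into a contracted one. It was developed in [17]–[19], where matrices may be perturbed in arbitrary directions. Here only one prescribed rank-one perturbation is available per step, the system varies along a chaotic orbit, and the plant is unknown.

## II. RECURRENT KERNEL MODEL AND LEARNING ALGORITHM

### A. Plant and Network

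We consider the stage at which the dictionary has stopped growing. For centers $c_1,\dots,c_m\in\mathbb R^{l+d}$, with $l\ge0$ and $m,d\ge1$, let

$$K(x)=[k(x,c_1),\dots,k(x,c_m)]^T,\qquad k(x,c)=\exp\left(-\|x-c\|^2/2\sigma^2\right).$$

Norms are Euclidean or spectral. The plant has inputs $u_t\in\mathbb R^l$ and is given by

$$y_t^*=f(x_t^*),\qquad f=\alpha^{*T}K,\qquad x_t^*=(u_t,y^*_{t-1},\dots,y^*_{t-d}). \tag{2}$$

Write $K_t^*=K(x_t^*)$, and let $a_t\in\mathbb R^d$ be the gradient of $f$ at $x_t^*$ with respect to the delayed outputs. We assume the following throughout.

- **A1)** The process $(x_t^*)_{t\in\mathbb Z}$ is stationary and ergodic.
- **A2)** The matrix $\mathbb E[K_0^*K_0^{*T}]$ is positive definite.
- **A3)** $\chi:=\mathbb E\log|a_{0,d}|>-\infty$.

When $l=0$, A1 says that the initial state is drawn from an ergodic invariant law. The state Jacobian of (2) is a companion matrix with determinant $\pm a_{t,d}$. By Oseledets' theorem, $\chi$ is therefore the sum of the Lyapunov exponents. We call the plant *dissipative* if $\chi<0$, and *chaotic* if its largest exponent is positive.

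The network is

$$y_t=\alpha_t^TK(x_t),\qquad e_t=y_t^*-y_t,\qquad \hat y_t=y_t+\beta e_t,\qquad x_t=(u_t,\hat y_{t-1},\dots,\hat y_{t-d}). \tag{3}$$

Put $\theta=1-\beta$ and $n=m+d$. The error state is $\xi_t=(\delta_t,w_t)\in\mathbb R^n$, where

$$\delta_t=(y^*_{t-i}-\hat y_{t-i})_{i=1}^d,\qquad w_t=\alpha^*-\alpha_t .$$

### B. Learning Rules and Error Equation

An *admissible rule* is an update

$$\alpha_{t+1}=\alpha_t+e_tv_t \tag{4}$$

in which, for a fixed data record and fixed internal randomness, each $v_t\in\mathbb R^m$ is a function of $\xi_0$ that is continuous at $\xi_0=0$. The class includes RTRL, its truncations, normalized least mean squares, and recursive Gauss–Newton rules. In the notation of [1, eqs. (19) and (22)], RRKOL is the case

$$v_t=s_tK(x_t),\qquad s_t=\frac{\eta_t}{\rho_t}\left(1+\lambda_t^0A_tK_t\right). \tag{5}$$

A rule *attains the rate* $\lambda$ on a data record if there are $C,r_0>0$ such that

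$$\|\xi_t\|\le Ce^{\lambda t}\|\xi_0\|\qquad\text{for all }t\ge0\text{ whenever }\|\xi_0\|\le r_0. \tag{6}$$

Let $h$ be the first unit vector of $\mathbb R^n$, and define the matrix $F(a,K)$ by

$$F(a,K)(\delta,w)=\left(\theta(a^T\delta+K^Tw),\ \delta_1,\dots,\delta_{d-1},\ w\right).$$

We have $e_t=\hat a_t^T\delta_t+K(x_t)^Tw_t$, where $\hat a_t$ is the delay gradient of $f$ averaged over the segment from $x_t$ to $x_t^*$. This gives the exact error equation

$$\xi_{t+1}=\left[I-\theta^{-1}\begin{pmatrix}0\\ v_t\end{pmatrix}h^T\right]F(\hat a_t,K(x_t))\,\xi_t. \tag{7}$$

### C. Scalar-Gain Algorithm

We use $v_t=s_tDK(x_t)$ with a fixed positive diagonal matrix $D$. The choice $D=I$ gives the direction in (5). Any other $D$ amounts to giving each kernel a fixed amplitude. The matrix in (7) then has the form

$$M(s;a,K)=\left[I-s\,\theta^{-1}\begin{pmatrix}0\\ DK\end{pmatrix}h^T\right]F(a,K). \tag{8}$$

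Fix any nominal step size $\eta\ge0$. For a finite gain sequence $s$, let $\#s$ be the number of its entries different from $\eta$. Define the increasing grids

$$\mathcal S_r=\{\eta+i2^{-r}: i\in\mathbb Z,\ |i|\le r2^r\},\qquad r=1,2,\dots$$

Choose block lengths $N_j\to\infty$ with $1\le N_j\le\sqrt j$, and set $t_1=0$ and $t_{j+1}=t_j+N_j$.

> **Algorithm 1.** At each time $t_j$:
>
> - Run a copy of the network for $N_j$ steps from the current delay line, with frozen weights and no forcing. Record its kernel vectors $\check K_t$ and delay gradients $\check a_t$.
> - For each $s\in\mathcal S_{N_j}^{N_j}$, form the time-ordered product $\check P_j(s)$ of the matrices $M(s_t;\check a_t,\check K_t)$.
> - Select a sequence $s^j$ minimizing $\omega_{j,s}2^{\#s}\|\check P_j(s)\|$. The tie-breaking factors $\omega_{j,s}$ are uniform on $[1,2]$ and independent of each other and of the data.
> - For the next $N_j$ steps, apply $\alpha_{t+1}=\alpha_t+s_te_tDK(x_t)$ with the selected gains.

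The gains are computed from the network's own state. If $l>0$, the inputs of a block must be known at its start, as they are in a designed experiment.

## III. DISSIPATION AND WEIGHT CONVERGENCE: THEORETICAL ANALYSIS

### A. Error Analysis and the Lower Bound

**Proposition 1:** Almost surely, no admissible rule attains a rate $\lambda<\lambda^*$. This includes rules that know the plant and the future data.

*Proof:* By (7) and induction, $\xi_t=J_t(\xi_0)\xi_0$ with a matrix $J_t$ that is continuous at zero. Hence (6) implies $\|J_t(0)\|\le Ce^{\lambda t}$. The bracket in (7) has determinant one, because $h$ is orthogonal to $(0,v_t)$. Also $|\det F(a,K)|=\theta|a_d|$. Therefore

$$\|J_t(0)\|^n\ge|\det J_t(0)|=\prod_{i=0}^{t-1}\theta|a_{i,d}|. \tag{9}$$

Take logarithms, divide by $nt$, and apply the ergodic theorem. ∎

*Remark 1:* Identity (9) is a discrete Liouville formula. Learning can move contraction between the delay line and the weights, but it cannot create any. Momentum, filtered errors, and the a posteriori outputs of [5] change the error equation and fall outside (3)–(4).

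### B. Reachability Through the Kernel Direction

Along the plant trajectory, put

$$F_t=F(a_t,K_t^*),\qquad b_t=(0,\theta^{-1}DK_t^*),\qquad M_t(s)=(I-sb_th^T)F_t,$$

$$P_{t,N}(s)=M_{t+N-1}(s_{t+N-1})\cdots M_t(s_t).$$

By A3, all $F_t$ are almost surely invertible. For $t\ge0$, let

$$\Phi_t=F_t\cdots F_0,\qquad \tilde b_t=\Phi_t^{-1}b_t,\qquad \tilde h_t=\Phi_t^Th,\qquad U_t(s)=I-s\tilde b_t\tilde h_t^T .$$

Direct multiplication gives

$$P_{0,N}(s)=\Phi_{N-1}U_{N-1}(s_{N-1})\cdots U_0(s_0), \tag{10}$$

$$\tilde h_t^T\tilde b_t=0,\qquad \tilde h_{t+1}^T\tilde b_t=K_{t+1}^{*T}DK_t^*>0. \tag{11}$$

We need the following reachability condition.

**(R)** Almost surely, the vectors $\tilde b_t$, $t\ge0$, span $\mathbb R^n$.

The events that $\{\tilde b_t\}_{t\ge i}$ spans $\mathbb R^n$ decrease with $i$ and are time shifts of one another. By A1, they agree up to null sets and have probability zero or one.

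**Proposition 2:**

1. Condition (R) holds for Lebesgue-almost every positive diagonal $D$.
2. Suppose that $l=0$, that the last coordinates of the centers are distinct, and that no nonzero real-analytic function on $\mathbb R^d$ vanishes at $x_0^*$ almost surely. Then (R) holds for every positive diagonal $D$, including $D=I$.

*Proof:* 1) For $\ell\in\mathbb R^n$, write $\Phi_t^{-T}\ell=(p_t,q_t)\in\mathbb R^d\times\mathbb R^m$ and $\pi_t=\theta p_{t,1}$. With the convention $p_{t,d+1}=0$, we have for $t\ge1$

$$q_{t-1}=q_t+\pi_tK_t^*,\qquad p_{t-1,i}=p_{t,i+1}+\pi_ta_{t,i}. \tag{12}$$

The vector $\ell$ is orthogonal to all $\tilde b_t$ exactly when

$$q_t^TDK_t^*=0\qquad\text{for all }t\ge0. \tag{13}$$

Suppose that (13) holds for a positive $D$. The first equation of (12) is then a $D$-orthogonal decomposition. Hence $q_t^TDq_t$ is nonincreasing and $q_t-q_{t-1}\to0$.

By A1 and A2, there is an $N$ such that, almost surely, $\sum_{i=t}^{t+N}K_i^*K_i^{*T}\succeq I$ for infinitely many $t$. Along those times,

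$$\|Dq_t\|^2\le\sum_{i=t}^{t+N}\left(K_i^{*T}D(q_t-q_i)\right)^2\to0 .$$

By monotonicity, $\ell$ lies in the subspace $Q=\{\ell:q_t\to0\}$. This subspace does not depend on $D$.

Now regard (13) as a linear system on $Q$ for an arbitrary real diagonal $D$. For $D=\operatorname{diag}(1,0,\dots,0)$, it gives $q_{t,1}=0$ for all $t$. Since the kernels are positive, (12) gives $\pi_t=0$ for $t\ge1$. Thus $q_t$ is constant and hence zero, and $p_0=0$. It follows that $\ell=0$.

If $Q\neq\{0\}$, some $\dim Q$ of the equations (13) therefore have a determinant that is a nonzero polynomial in $D$. So, for almost every data record, the $\tilde b_t$ span $\mathbb R^n$ for almost every positive $D$. Fubini's theorem proves the claim.

2) Let $\mathcal T(x)=(f(x),x_1,\dots,x_{d-1})$. Write $F(x)$, $b(x)$, and $\tilde b_t(x)$ for $F_0$, $b_0$, and $\tilde b_t$ on the orbit starting at $x$. By A3, the analytic function $\partial_df$ is not identically zero. Thus $\mathcal T$ is a local diffeomorphism off a null set, and preimages of null sets are null.

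Let $R_L(x)$ be the span of $\tilde b_0(x),\dots,\tilde b_{L-1}(x)$. The entries of these vectors are quotients of analytic functions, so $\dim R_L(x)$ equals a constant $r_L$ for almost every $x$. Moreover,

$$F(x)R_{L+1}(x)=\mathbb R\,b(x)+R_L(\mathcal Tx).$$

Choose $L$ with $r_{L+1}=r_L$. Then, for almost every $x$,

$$b(x)\in R_L(\mathcal Tx),\qquad F(x)R_L(x)=R_L(\mathcal Tx). \tag{14}$$

By Cramer's rule, after clearing denominators, $R_L(x)^\perp$ is spanned almost everywhere by analytic vector functions $(p(x),q(x))$. By (14) and continuity, each of them satisfies

$$q(\mathcal Tx)^TDK(x)=0\qquad\text{for all }x. \tag{15}$$

We claim that $q\equiv0$. Write $x=(z,\zeta)$ with $\zeta$ the last coordinate, so that $\mathcal Tx=(f(z,\zeta),z)$. If $q(\cdot,z)\not\equiv0$ for some $z$, then $q(y,z)=y^j(q^0+O(y))$ as $y\to0$, with $q^0\ne0$. For this $z$,

$$k(x,c_i)=\kappa_i\,e^{-\zeta^2/2\sigma^2}e^{\zeta c_{i,d}/\sigma^2},\qquad\kappa_i>0 .$$

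The $c_{i,d}$ are distinct and $\alpha^*\ne0$. Hence $y=f(z,\zeta)$ is nonzero for large $\zeta$ and decays faster than every exponential. Dividing (15) by $y^je^{-\zeta^2/2\sigma^2}$ shows that $\sum_iq_i^0D_{ii}\kappa_ie^{\zeta c_{i,d}/\sigma^2}$ also decays faster than every exponential. This is impossible, which proves the claim.

Thus $R_L(x)$ contains $\{0\}\times\mathbb R^m$ almost everywhere. By (14) and the form of $F$, the space $R_L(\mathcal Tx)$ also contains $h$. Inductively, $R_L(\mathcal T^ix)$ contains the first $i$ unit vectors for $i\le d$. Hence $r_L=n$.

Some $n\times n$ minor of $[\tilde b_0,\dots,\tilde b_{L-1}]$ therefore has a nonzero analytic numerator. It is nonzero at $x_0^*$ with positive probability, and the zero–one law gives (R). ∎

### C. Equalization of the Lyapunov Exponents

We first show that bounded scalar gains can make any two subspaces of complementary dimensions meet.

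**Proposition 3:** Assume (R). There are constants $L$ and $C$ such that the following event $\mathcal E$ has probability at least $1/2$. For every $0<k<n$ and all subspaces $V,V'\subset\mathbb R^n$ of dimensions $k$ and $n-k$, there is $s\in[-C,C]^L$ for which $W=P_{0,L}(s)$ satisfies

$$WV\cap V'\ne\{0\},\qquad\|W\|\le C,\qquad\|W^{-1}\|\le C. \tag{16}$$

*Proof:* *Step 1: Irreducible intervals.* Almost surely the $\tilde h_t$ span $\mathbb R^n$. Indeed, if $\xi=(\delta,w)$ is orthogonal to all of them, then $\Phi_t\xi=(0,w)$ for $t\ge d-1$. Hence $K_t^{*T}w=0$ for $t\ge d$, which forces $w=0$ by A1 and A2, and so $\xi=0$. By stationarity, every tail of $(\tilde h_t)$ spans $\mathbb R^n$, as does every tail of $(\tilde b_t)$.

Given $i\ge0$, choose $i'$ and $i''$ such that $\{\tilde h_t\}_{i\le t\le i'}$ and $\{\tilde b_t\}_{i'\le t\le i''}$ both span $\mathbb R^n$. Let $G$ be the group generated by $U_t(s)$ for $i\le t\le i''$ and $s\in\mathbb R$. A nonzero $G$-invariant subspace fails to be orthogonal to some $\tilde h_t$ with $i\le t\le i'$, and so contains $\tilde b_t$. By (11), it then contains $\tilde b_{t+1},\dots,\tilde b_{i''}$, and equals $\mathbb R^n$. We call such an interval $[i,i'']$ irreducible.

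*Step 2: The function $g\mapsto\det[gV,V']$ is not constant on $G$.* Here the subspaces are represented by fixed bases.

Any two elements of $G$ lie in the image of a single polynomial map $(s_1,\dots,s_r)\mapsto U_{i_1}(s_1)\cdots U_{i_r}(s_r)$, obtained by concatenating words for them. Consequently, if two polynomials are each nonzero somewhere on $G$, so is their product. The same holds on $G\times G$.

Fix $t\in[i,i'']$, and put $b_g=g\tilde b_t$ and $h_g=g^{-T}\tilde h_t$. These vectors are polynomial in $g$ because $\det g=1$. By Step 1, each of the two families spans $\mathbb R^n$. The group $G$ contains $H_g=gU_t(1)g^{-1}=I-b_gh_g^T$.

Replace $V$ by a $G$-translate that minimizes $\dim(V\cap V')$. If this dimension is positive, then $V+V'\ne\mathbb R^n$. By the product property, there is a $g$ with $b_g\notin V+V'$ and $h_g\not\perp V\cap V'$. But then

$$H_gV\cap V'=V\cap V'\cap h_g^\perp$$

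has smaller dimension. Hence $V\oplus V'=\mathbb R^n$.

Let $\Pi$ be the projection onto $V$ along $V'$. If the function were constant, we would have $\det(\Pi g|_V)=1$ on $G$. Evaluating at $H_g$ gives $h_g^T\Pi b_g=0$ for all $g$. The rank-two determinant formula then gives

$$\det(\Pi H_{g'}H_g|_V)=1+\left(h_g^T\Pi b_{g'}\right)\left(h_{g'}^T(I-\Pi)b_g\right).$$

Neither factor vanishes identically, since $\Pi\ne0$ and $\Pi\ne I$. Their product is therefore nonzero for some $(g,g')$, a contradiction.

*Step 3: Time-ordered products.* Take any $L$ such that $[0,L)$ contains $2^n$ disjoint irreducible intervals. Let $\nu\in\wedge^k\mathbb R^n$ represent $V$, and let $\mathcal A_t$ be the affine hull of all vectors

$$\wedge^k\left(U_{t-1}(s_{t-1})\cdots U_0(s_0)\right)\nu .$$

These affine spaces increase with $t$ and have dimension less than $2^n$. They also satisfy $(\wedge^kU_t(s))\mathcal A_t\subset\mathcal A_{t+1}$.

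On one of the intervals, therefore, $\mathcal A_{t+1}=\mathcal A_t$ for all $t$. This common space is invariant under the group of that interval, so $\mathcal A_L$ contains the orbit of $\nu$ under that group. Apply Step 2 to $V$ and $\Phi_{L-1}^{-1}V'$. Since the determinant is a linear function on $\wedge^k\mathbb R^n$, (10) shows that

$$s\mapsto\det[P_{0,L}(s)V,V']$$

is a nonconstant polynomial.

This polynomial is affine in each $s_t$, because $s_t$ multiplies a rank-one matrix. Choose $t$ and fix the other gains so that the coefficient of $s_t$ is nonzero. Solving for $s_t$ gives a real zero that varies continuously with $(V,V')$ in a neighborhood. Compactness of the Grassmannians now gives (16) with one finite $C$.

This holds almost surely for all large $L$. Choosing first $L$ and then $C$ large enough makes the probability at least $1/2$. ∎

For an invertible $n\times n$ matrix $A$, let $\mu(A)$ be the nonincreasing vector of its logarithmic singular values, with their mean subtracted. Put $\Psi(A)=\|\mu(A)\|$. The partial sums of $\mu(A)$ are

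$$\Lambda_k(A)=\log\|\wedge^kA\|-\tfrac kn\log|\det A|,$$

and they are subadditive under matrix products. We use the standard majorization inequality [20]: if two nonincreasing vectors have equal sums and the partial sums of the first are at most those of the second, then the first has no larger Euclidean norm. Thus

$$\Psi(BA)\le\Psi(A)+\Psi(B),\qquad\log\|A\|\le\tfrac1n\log|\det A|+\Psi(A). \tag{17}$$

**Proposition 4:** Let $\kappa=(4-1/(16n^3))^{1/2}<2$. There is $C'=C'(n,C)$ such that, on $\mathcal E$, for all invertible $A$ and $B$, some $W=P_{0,L}(s)$ satisfies

$$\Psi(BWA)\le\kappa\max\{\Psi(A),\Psi(B)\}+C'. \tag{18}$$

*Proof:* Write $\mu=\mu(A)$, $\mu'=\mu(B)$, $H=\max\{\|\mu\|,\|\mu'\|\}$, and $\tau=H/(2n^{3/2})$. Let $\mathbf e_i$ denote the unit vectors, and let $C_1$ be a large constant depending only on $n$ and $C$. Every $W$ with $\|W^{\pm1}\|\le C$ satisfies

$$\Lambda_i(BWA)\le\Lambda_i(A)+\Lambda_i(B)+C_1,\qquad 0<i<n. \tag{19}$$

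Suppose first that $\|\mu-\mu'\|\ge\tau/2$. The parallelogram law gives $\|\mu+\mu'\|^2\le4H^2-\tau^2/4=\kappa^2H^2$. By (19), $\mu(BWA)$ is majorized by $\mu+\mu'+C_1(\mathbf e_1-\mathbf e_n)$. So (18) holds for any $W$ supplied by Proposition 3.

Suppose now that $\|\mu-\mu'\|<\tau/2$. A nonincreasing vector of mean zero and norm $H$ has range at least $H/\sqrt n$, and hence a gap of at least $2\tau$ between consecutive entries. There is therefore a $k$ with

$$\mu_k-\mu_{k+1}\ge\tau,\qquad\mu'_k-\mu'_{k+1}\ge\tau .$$

Take singular value decompositions $A=O_1\Sigma_AO_2$ and $B=O_3\Sigma_BO_4$. Let $V$ be spanned by the first $k$ columns of $O_1$, and $V'$ by the last $n-k$ columns of $O_4^T$. Choose $W$ as in (16).

The leading $k\times k$ minor of $O_4WO_1$ then vanishes. Every other entry of $\wedge^k(\Sigma_BO_4WO_1\Sigma_A)$ has modulus at most $C^ke^{-\tau}\|\wedge^kA\|\,\|\wedge^kB\|$. For $i=k$, the right side of (19) can thus be reduced by $\tau$.

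The vector $\mu''=\mu+\mu'-\tau(\mathbf e_k-\mathbf e_{k+1})$ is nonincreasing, and $\mu''+C_1(\mathbf e_1-\mathbf e_n)$ majorizes $\mu(BWA)$. Finally,

$$\|\mu''\|^2\le4H^2-4\tau^2+2\tau^2\le\kappa^2H^2,$$

which gives (18). ∎

**Proposition 5:** Assume (R). For every $\lambda>\lambda^*$, there are integers $N$ and $r$ such that the bounded stationary sequence

$$\varphi_t=\max\Big\{-r,\ \min_{s\in\mathcal S_r^N}\log\left(2^{\#s}\|P_{t,N}(s)\|\right)\Big\} \tag{20}$$

satisfies $\mathbb E\varphi_0<\lambda N$.

*Proof:* Fix $0<\epsilon<\lambda-\lambda^*$, and define

$$X_{t,N}=\inf\{\Psi(P_{t,N}(s)):s\in\mathbb R^N,\ \#s\le\epsilon N\}.$$

This process is nonnegative and stationary, and it is subadditive by (17). Moreover, $X_{0,1}\le\Psi(M_0(\eta))$ is integrable, because $M_0(\eta)$ is bounded and $\log|\det M_0(\eta)|$ is integrable. By Kingman's subadditive ergodic theorem [21], $X_{0,N}/N$ converges almost surely and in $L_1$ to a finite constant $\varrho\ge0$.

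On $\mathcal E$, choose nearly optimal gains on $[-N,0)$ and $[L,L+N)$, and join them by the gains of Proposition 4. Then append $L'=\lceil L/\epsilon\rceil$ nominal steps, which restores the constraint on $\#s$. This gives

$$X_{-N,\,2N+L+L'}\le\kappa\max\{X_{-N,N},X_{L,N}\}+C'+Z_N,$$

where $Z_N=\Psi(P_{L+N,L'}(\eta,\dots,\eta))$ has a law independent of $N$.

After division by $N$, the left side tends in probability to $2\varrho$ and the right side to $\kappa\varrho$. Since $\mathcal E$ has positive probability and $\kappa<2$, we conclude that $\varrho=0$.

The determinant of $P_{0,N}(s)$ does not depend on $s$. By (17), for large $N$,

$$\mathbb E\inf_s\log\left(2^{\#s}\|P_{0,N}(s)\|\right)\le N\lambda^*+\mathbb EX_{0,N}+\epsilon N<\lambda N .$$

As $r\to\infty$, $\varphi_0$ decreases to the infimum on the left. Monotone convergence completes the proof. ∎

### D. Weight Convergence at the Optimal Rate

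**Proposition 6:** Suppose that $\lambda^*<0$ and that (R) holds, as it does for almost every $D$. Almost surely, Algorithm 1 is admissible, and there is $r_0>0$ with the following properties.

1. For every $\lambda>\lambda^*$, the bound (6) holds with this $r_0$ and some $C=C_\lambda$.
2. Whenever $\|\xi_0\|\le r_0$, the set $\{t:s_t\ne\eta\}$ has density zero.

*Proof:* Write $P_j(s)=P_{t_j,N_j}(s)$. If $\xi_0=0$, then $\check P_j=P_j$ for all $j$. These matrices are nonzero, so the factors $\omega_{j,s}$ almost surely make every minimizer unique. By induction on $j$, each $s^j$ is constant for $\xi_0$ near zero. This proves admissibility.

*Step 1: One block.* Let $\hat P_j$ be the product of the exact matrices in (7) over block $j$, so that $\xi_{t_{j+1}}=\hat P_j\xi_{t_j}$. Assume $\|\xi_{t_j}\|\le1$. The constants below do not depend on $j$.

The Gaussian kernel and its first two derivatives are bounded, and the gains have modulus at most $\eta+N_j$. Hence every factor of $P_j(s)$, $\check P_j(s)$, and $\hat P_j$ has norm at most $C_0N_j$. During the block, the errors of the network and of its frozen copy are at most $(C_0N_j)^{N_j}\|\xi_{t_j}\|$. The pairs $(\hat a_t,K(x_t))$ and $(\check a_t,\check K_t)$ differ from $(a_t,K_t^*)$ by at most a constant times these errors.

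Telescoping the products, we obtain $B_j=(C_2N_j)^{3N_j}$ such that $\|\xi_t\|\le B_j\|\xi_{t_j}\|$ throughout the block and

$$2^{N_j}\max\Big\{\|\hat P_j-P_j(s^j)\|,\ \max_s\|\check P_j(s)-P_j(s)\|\Big\}\le B_j\|\xi_{t_j}\|.$$

Let $\rho_j=\min_s2^{\#s}\|P_j(s)\|$, where $s$ ranges over $\mathcal S_{N_j}^{N_j}$. Since $1\le\omega_{j,s}\le2$, the selection rule gives

$$2^{\#s^j}\max\{\|P_j(s^j)\|,\|\hat P_j\|\}\le2\rho_j+4B_j\|\xi_{t_j}\|. \tag{21}$$

By the choice of block lengths, $j$, $N_j$, and $\log B_j$ are all $o(t_j)$.

*Step 2: Many blocks.* Fix $\lambda\in(\lambda^*,0)$, and take $N$, $r$, and $\varphi_t$ from Proposition 5. Suppose $N_j\ge\max\{N,r\}$. For each of the $N$ offsets, tile block $j$ by intervals of length $N$. Use the minimizing gains of (20) on the tiles, and the gain $\eta$ on the fewer than $2N$ remaining steps. Averaging over the offsets and using the boundedness of $\varphi_t$, we get

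$$\rho_j\le\bar\rho_j:=\exp\Big(C_3+\frac1N\sum_{t=t_j}^{t_{j+1}-1}\varphi_t\Big). \tag{22}$$

Enlarging $C_3\ge0$ covers the finitely many other blocks.

The right side of (21) is at most $3\bar\rho_j$ whenever

$$\|\xi_{t_j}\|\le\min\{1,\bar\rho_j/(4B_j)\}. \tag{23}$$

Since $\bar\rho_j\ge e^{-rN_j}$, the threshold in (23) is $e^{-o(t_j)}$. Put $\Gamma_j=\prod_{i<j}3\bar\rho_i$. The ergodic theorem gives

$$t_j^{-1}\log\Gamma_j\to\mathbb E\varphi_0/N<\lambda<0. \tag{24}$$

There is thus an $r_0>0$ such that $\Gamma_jr_0$ is below the threshold in (23) for every $j$. For $\|\xi_0\|\le r_0$, induction gives $\|\xi_{t_j}\|\le\Gamma_j\|\xi_0\|$. The further factor $B_j$ inside a block is subexponential, so (6) follows.

*Step 3: All rates and the density.* Keep this $r_0$. Take any $\lambda'\in(\lambda^*,\lambda)$, and define $\bar\rho_j$ anew from Proposition 5 for $\lambda'$. The errors already decay exponentially, uniformly over $\|\xi_0\|\le r_0$. Hence the new condition (23) holds for all $j$ beyond some index that does not depend on $\xi_0$. Equations (21) and (24) then give the rate $\lambda'$.

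For those $j$, we also have

$$2^{\#s^j}|\det P_j(s^j)|^{1/n}\le3\bar\rho_j .$$

Multiplying these inequalities and using (9) and (24) shows that $\{t:s_t\ne\eta\}$ has upper density at most $(\lambda'-\lambda^*)/\log2$. Now let $\lambda'$ decrease to $\lambda^*$ along a sequence. ∎

*Remark 2:* Propositions 1, 2, and 6 answer the question of Section I. Some admissible rule converges locally and exponentially if and only if

$$\beta>1-e^{-\chi}. \tag{25}$$

In that case, the infimum of the attainable rates is (1), and a scalar gain does as well as arbitrary update vectors. If the diagonal of $D$ is drawn once at random from $[1,2]^m$, the same algorithm succeeds with probability one on each plant satisfying (25).

*Remark 3:* Formula (1) gives an exact price for dictionary size. Adding a center, while preserving A2, multiplies the optimal rate by $(m+d)/(m+d+1)$, even if its ideal weight is zero. A feedforward kernel filter has no such limit, since least squares recovers noise-free weights from $m$ independent regressors.

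*Remark 4:* A fixed rate $\lambda\in(\lambda^*,0)$ does not require growing blocks. If $N_j\equiv N'\ge\max\{N,r\}$, the limit in (24) becomes $\mathbb E\varphi_0/N+(C_3+\log3)/N'$, with $C_3$ independent of $N'$. This is below $\lambda$ for large $N'$. Finitely many gain values and a bounded amount of work per step then suffice, although $N'$ depends on the plant.

## IV. EXAMPLES

The following examples are analytic. In all three, $l=0$, $\sigma=1$, and $D=I$.

### A. A Saddle That Requires Negative Gains

Take $\beta=0$, $d=2$, one center $c_1=(-1/2,3/2)$, and $\alpha^*=e^{5/4}$. Then $y_t^*\equiv1$ is a saddle fixed point with $a_t=(-3/2,1/2)$, so $\lambda^*=-\frac13\log2$. Put $\gamma_t=s_te^{-5/2}$. Eliminating the weight from the linearized error equation gives

$$e_{t+1}=-\left(\tfrac12+\gamma_t\right)e_t+2e_{t-1}-\tfrac12e_{t-2}. \tag{26}$$

If all $\gamma_t\ge0$, then $(-1)^te_t$ obeys a recursion with positive coefficients. From positive initial values, it grows at least like $2^{t/2}$. No admissible rule with nonnegative gains, which includes RRKOL, attains a negative rate on this plant.

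For gains of period two, write $g_i=-\frac12-\gamma_i$. The two-step transition matrix of (26) has characteristic polynomial

$$z^3-(4+g_0g_1)z^2+\left(4+\tfrac12(g_0+g_1)\right)z-\tfrac14 .$$

Alternating the two values $\gamma=\frac72\pm2\sqrt5$ turns it into $z^3-\frac14$. Every six steps then divide the linearized error by exactly four, which is the rate $\lambda^*$. Here the update direction of RRKOL is adequate, but the positivity imposed in [1, Proposition 1] prevents convergence.

### B. Chaos With One Delay

For $d=1$, the number $\chi$ is the only Lyapunov exponent. By (25), no chaotic plant with one delay can be learned without forcing.

For instance, $f(y)=100\exp(-(y-10)^2/2)$ maps two disjoint subintervals of $[7,13]$ onto $[7,13]$, with $|f'|\ge14$ on both. Every ergodic law on the resulting invariant Cantor set has $\chi\ge\log14$. Learning this single weight therefore requires $\beta>13/14$.

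### C. Dissipative Chaos

The Hénon recursion $y_t=1-5y_{t-1}^2+0.3y_{t-2}$ has a hyperbolic horseshoe conjugate to the full two-shift [22], and the horseshoe persists under $C^1$-small perturbations. Gaussian networks are $C^1$-dense on compact sets, because differentiation with respect to the center produces the Gaussian times any polynomial.

There is thus a plant (2) with such a horseshoe, on which $0.29\le a_{t,2}\le0.31$. After a small perturbation, its centers have distinct last coordinates. Give the horseshoe the fair Bernoulli law. The plant is then both chaotic and dissipative.

An analytic function that vanishes almost surely vanishes on the whole horseshoe. Each point of the horseshoe is a limit of other such points along both its stable and its unstable curve, so the gradient vanishes there too. By repetition all derivatives vanish, and the function is zero. This verifies the hypothesis of Proposition 2, part 2. It also verifies A2, since Gaussians with distinct centers are linearly independent.

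Algorithm 1, with the RRKOL direction and no teacher forcing, therefore learns this chaotic plant locally at the optimal rate, which is at most $(\log0.31)/(m+2)$.

## V. CONCLUSION

We determined when a Jordan kernel network can be trained online by updates proportional to its current error. Local exponential convergence without teacher forcing is possible exactly for dissipative plants, and the optimal rate is the sum of the Lyapunov exponents divided by the number of weights plus delays. Occasional changes of a scalar step size attain this rate.

The result has limits. The basin of attraction depends on the data record and may be small, the exceptional gains may be large or negative, and the search in Algorithm 1 is exponential in the block length. We have not proved robustness to persistent noise. The optimal rate under a prescribed bound on the gain remains open.
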